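# When Fixed-Budget Best-Arm Identification Admits a Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed-budget best-arm identification, an algorithm spends $T$ samples on $K$ arms and then names the arm it believes has the largest mean. Goldberger (2026) proved that, for $K\ge3$ and rewards from a natural exponential family, no algorithm matches the error decay rate of the static oracle on all instances, and that the loss is at least of order $\log K$. We show that this limitation depends on the reward model, and we determine for which additive log-concave noise laws the loss is unbounded. For uniform noise the problem admits a complexity for every $K$: sampling the arm with the smallest sample range matches the static oracle on every instance, and no label-symmetric algorithm does better on any instance. For general log-concave noise there is a dichotomy, decided by the lower end of the support. Either one parameter-free algorithm attains a fraction of the two-arm rate that does not depend on $K$, or there is no complexity for any $K\ge3$ and the loss is at least $\log K-O(1)$. For log-concave Beta noise we find the order of the loss at all parameter values. It can be $1$, $\log K$, $K/\log K$, or $K^a$ for any $a\in(0,1]$.

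**Key words:** Ranking-and-Selection, Best-Arm Identification, Non-Regular Models

## 1. Introduction

In best-arm identification (BAI), a decision maker samples $K$ alternatives sequentially in order to find the one with the largest mean. When the error probability is prescribed, the asymptotic difficulty of each instance is known, and one algorithm attains it on all instances (Garivier and Kaufmann 2016). Qin (2022) asked whether the same is true when the budget is prescribed. Degenne (2023) and Goldberger (2026) showed that it is not. The latter result covers every $K\ge3$ and every one-parameter natural exponential family (NEF).

Goldberger's proof reduces each NEF to the Gaussian case, using the fact that the Kullback–Leibler (KL) divergence is locally quadratic. This leaves open whether the obstruction comes from having three or more arms or from the reward model. We show that the model is decisive, and we identify the property of the model that matters.

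### 1.1 The Fixed-Budget Setting

We study rewards of the form $\mu_k+Z$, where the noise $Z$ has a log-concave density. Performance is measured by the exponential decay rate of the error probability. The benchmark is the *static oracle*, the best non-adaptive strategy for the instance at hand. Let $\rho_K$ be the smallest factor within which a single algorithm can guarantee the oracle's rate on all instances.

In an NEF, the most likely misleading data look exactly like typical data from another instance. The algorithm cannot tell which arm is misleading it, so it must divide its budget among all of them.

Now suppose the noise is bounded below. An inferior arm then remains a plausible winner only while all of its samples avoid the bottom of its range. Every pull of such an arm makes the deception less likely, however many arms there are. Whether $\rho_K$ is bounded depends on how much of the information in a sample is of this kind.

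### 1.2 Relation to Ranking and Selection

The static oracle is the rate-optimal allocation of Glynn and Juneja (2004), which many sequential procedures try to track. Li and Wan (2026) discuss the limits of that approach. Uniform and shifted exponential populations are classical models in ranking and selection (Barr and Rizvi 1966, Raghavachari and Starr 1970). Their supports move with the parameter, so they are not NEFs, and the negative results above do not apply to them.

### 1.3 Prior Work

Elimination algorithms (Audibert et al. 2010, Karnin et al. 2013) lose a factor $\log K$ relative to gap-based hardness measures, and Carpentier and Locatelli (2016) showed that this loss is necessary. Khair and Komiyama (2026) obtained the leading constant for Gaussian rewards. Komiyama et al. (2022) studied minimax rates for a general benchmark.

A complexity exists for two Gaussian arms (Kaufmann et al. 2016). It does not exist for two Bernoulli arms or for very many Gaussian arms (Degenne 2023). For NEFs, Goldberger (2026) proved
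$$\rho_K\ge1+\sum_{j=3}^K(1+\sqrt{j-1})^{-2}.$$
Our lower bound uses his hierarchy of scales and his oracle allocations.

There have been earlier signs that infinite divergences matter. Barrier et al. (2023) observe that arms with separated supports drop out of their bound for Successive Rejects. Degenne (2023) points to an example of Ouhamma et al. (2021), for a different objective, in which the KL divergence can be infinite and adaptivity beats every static allocation. The dependence of estimation rates on the edges of a density is classical (Ibragimov and Has'minskii 1981). So is the role of the sample range as a measure of precision under uniform noise (Welch 1939).

### 1.4 Contribution

Theorem 1 gives what is, to our knowledge, the first reward model in which fixed-budget BAI has a complexity for $K\ge3$. Theorem 2 gives a necessary and sufficient condition for $\rho_K$ to be bounded, valid for every log-concave noise law with no smoothness assumption. The condition is $\kappa>0$, where $\kappa$, defined in (4), measures the share of local information carried by the lower edge. Theorem 3 determines the order of $\rho_K$ for Beta noise. Table 1 places these results beside the known ones.

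**Table 1.** Loss against the static oracle.

| Arms | Rewards | $\rho_K$ | Complexity? | Reference |
|---|---|---|---|---|
| $K=2$ | Gaussian | $1$ | Yes | Kaufmann et al. (2016) |
| $K=2$ | Bernoulli | $>1$ | No | Degenne (2023) |
| $K\ge3$ | NEF | $\ge\log K-O(1)$ | No | Goldberger (2026) |
| $K\ge2$ | Uniform noise | $1$ | **Yes** | Theorem 1 |
| $K\ge2$ | Log-concave, $\kappa>0$ | $O(1)$ | **Up to a constant** | Theorem 2(a) |
| $K\ge3$ | Log-concave, $\kappa=0$ | $\ge\log K-O(1)$ | **No** | Theorem 2(b) |
| $K\ge2$ | Exponential noise | $2$ | **Up to a factor 2** | Proposition 1 |

**Organization.** Section 2 sets up the model and the benchmark. Section 3 treats uniform noise, Section 4 proves the dichotomy, and Section 5 treats Beta noise. Section 6 discusses what remains open. Proofs not given in the text are in the Appendix.

## 2. Preliminaries

Let $f$ be a log-concave density with distribution function $F$. Let $(\ell,u)$ be the interior of its support, where $-\infty\le\ell<u\le\infty$. Write $\nu_\theta$ for the law with density $f(\cdot-\theta)$. Arm $k$ yields independent samples from $\nu_{\mu_k}$, so the arm with the largest $\mu_k$ has the largest mean.

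The parameters lie in an open interval $\Theta$ of finite length $D<u-\ell$. This keeps the supports overlapping and the benchmark finite. An instance is a vector $\mu\in\Theta^K$ with a unique best arm $i^*(\mu)$. We write $\Delta_j$ for the gap between the best arm and the arm of rank $j$, so $0<\Delta_2\le\dots\le\Delta_K$.

An algorithm family $\mathcal A$ specifies a possibly randomized algorithm for each budget $T$. Its error probability is $p_{\mu,T}$, and its decay rate is
$$E(\mathcal A,\mu):=\liminf_{T\to\infty}\frac1T\log\frac1{p_{\mu,T}}.$$

For $0\le\Delta\le D$ and $s\in(0,1)$, define
$$\phi_\Delta(s):=-\log\int f(x-\Delta)^sf(x)^{1-s}\,dx,\qquad B(\Delta):=\phi_\Delta(1/2),\qquad C(\Delta):=\sup_s\phi_\Delta(s).$$
Here $B$ is the Bhattacharyya distance and $C$ is the Chernoff information. The limits of $\phi_\Delta$ at $s=0$ and $s=1$ are
$$L(\Delta):=-\log\mathbb P(Z>\ell+\Delta),\qquad U(\Delta):=-\log\mathbb P(Z<u-\Delta).$$
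They measure the information in the lower and upper edges, and each vanishes when its endpoint is infinite. For $a,b>0$, let
$$\Phi_\Delta(a,b):=\inf_Q\big\{a\,\mathrm{KL}(Q,\nu_\Delta)+b\,\mathrm{KL}(Q,\nu_0)\big\},$$
where $Q$ ranges over all laws on $\mathbb R$. This function is homogeneous and nondecreasing in $(a,b)$.

**Lemma 1.**

(a) $\Phi_\Delta(a,b)=(a+b)\,\phi_\Delta\big(a/(a+b)\big)$, and the infimum is attained.

(b) $2\min\{s,1-s\}B(\Delta)\le\phi_\Delta(s)\le C(\Delta)\le2B(\Delta)$.

(c) $\phi_\Delta(s)$ is convex and nondecreasing in $\Delta$, and it vanishes at $\Delta=0$.

(d) There is $c_0=c_0(f,D)$ such that $nB(\Delta)\le B(n\Delta)\le c_0n^2B(\Delta)$ for all integers $n\ge1$ with $n\Delta\le D$.

### 2.1 The Static Oracle

Outside exponential families the sample mean can be inefficient, so we let a static algorithm choose its statistic as well. A *static algorithm* samples in fixed positive proportions $\omega$. For each pair of arms it fixes a bounded, strictly increasing score function and compares the two sample averages of that score. It recommends the arm that wins all of its comparisons, or a uniformly random arm if there is none. Every such algorithm is consistent.

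**Lemma 2 (Static Oracle).** Let $b=i^*(\mu)$. The supremum of $E(\mathcal A,\mu)$ over static algorithms is
$$\Gamma^*_{so}(\mu):=\sup_\omega\ \min_{j\ne b}\ \Phi_{\mu_b-\mu_j}(\omega_b,\omega_j).\tag{1}$$

For Gaussian noise with variance $1$, $\Phi_\Delta(a,b)=\frac{ab}{a+b}\frac{\Delta^2}2$, so (1) is the benchmark of Glynn and Juneja (2004) and Goldberger (2026).

### 2.2 Existence of Complexity

We use the definition of Degenne (2023), written in terms of rates.

**Definition 1.** A finite function $\Gamma^*$ is a *complexity* for a class $\mathcal C$ of algorithm families if

(i) $E(\mathcal A,\mu)\le\Gamma^*(\mu)$ for all $\mathcal A\in\mathcal C$ and all $\mu$, and

(ii) some $\mathcal A^*\in\mathcal C$ has $E(\mathcal A^*,\mu)=\Gamma^*(\mu)$ for all $\mu$.

The minimax difficulty ratio is
$$\rho_K:=\inf_{\mathcal A}\ \sup_\mu\ \frac{\Gamma^*_{so}(\mu)}{E(\mathcal A,\mu)},$$
with the infimum over all algorithm families. If $\rho_K>1$, then no class containing the static algorithms has a complexity.

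A positive result needs some restriction on the class, because an algorithm can be built to favor one answer. Consistency is not enough. Under uniform noise, a consistent algorithm can recommend $i^*(\mu)$ whenever the data are possible under one fixed $\mu$, and so never err there. Call an algorithm *label-symmetric* if its error probability is unchanged when the arms are permuted. Any algorithm becomes label-symmetric if it first shuffles the arms. Our positive results concern the class
$$\mathcal C_0:=\{\text{static algorithms}\}\cup\{\text{label-symmetric algorithms}\}.$$

Our lower bounds use a variant of the change-of-measure bounds of Komiyama et al. (2022) and Degenne (2023). Its baseline laws need not belong to the model. This matters because the KL divergence between two members of the model may be infinite.

**Lemma 3.** Let $\mathcal D$ be a finite set of instances that do not all have the same best arm. Let $Q_1,\dots,Q_K$ be laws with $\mathrm{KL}(Q_k,\nu_{\lambda_k})<\infty$ for all $k$ and all $\lambda\in\mathcal D$. For every $\mathcal A$,
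$$\min_{\lambda\in\mathcal D}\frac{E(\mathcal A,\lambda)}{\Gamma^*_{so}(\lambda)}\ \le\ \sup_{\omega,\,i}\ \min_{\lambda\in\mathcal D:\ i^*(\lambda)\ne i}\ \frac{\sum_k\omega_k\mathrm{KL}(Q_k,\nu_{\lambda_k})}{\Gamma^*_{so}(\lambda)},\tag{2}$$
where $\omega$ ranges over the closed simplex and $i$ over the arms.

**Lemma 4.** Let $\mu'$ be $\mu$ with its two best arms exchanged. Every $\mathcal A$ satisfies $\min\{E(\mathcal A,\mu),E(\mathcal A,\mu')\}\le C(\Delta_2)$. Moreover $\Gamma^*_{so}(\mu)\le C(\Delta_2)$. Hence $E(\mathcal A,\mu)\le C(\Delta_2)$ for all $\mathcal A\in\mathcal C_0$.

## 3. Uniform Rewards

Consider the following algorithm. It uses neither the noise law nor advance knowledge of the budget.

**Smallest Range.** Pull each arm once. Afterwards, always pull an arm whose sample range (maximum minus minimum) is smallest. Recommend an arm whose sample minimum is largest. Break ties at random.

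**Theorem 1.** Let the noise be uniform on $[0,1]$ and let $K\ge2$. For all $\mu$ and all $T\ge K$, Smallest Range satisfies
$$p_{\mu,T}\le\mathbb P\big(\mathrm{Bin}(T,\Delta_2)<2K\big).\tag{3}$$
The function $\Gamma^*_{so}(\mu)=-\log(1-\Delta_2)$ is a complexity for $\mathcal C_0$, it is attained by Smallest Range, and $\rho_K=1$.

*Proof.* The idea is that an error forces one arm to have a short range, and the sampling rule then forces the same on every arm. Step 1 makes this precise, Step 2 computes the probability, and Step 3 compares it with the upper bound.

**Step 1: Reduce to waiting times.** Give each arm its own infinite sequence of rewards. Let $\tau_k$ be the first $n$ such that the first $n$ rewards of arm $k$ have range greater than $1-\Delta_2$. Let $N_k$ be the final number of pulls of arm $k$, and let $b=i^*(\mu)$.

Suppose an arm $i\ne b$ is recommended. Its sample minimum is at least that of arm $b$, so all of its samples lie in $[\mu_b,\mu_i+1]$. Its range is therefore at most $1-\Delta_2$ throughout the run, and $N_i<\tau_i$. By the sampling rule, no arm is pulled again once its range exceeds $1-\Delta_2$. Thus $N_k\le\tau_k$ for all $k$, and $T<\sum_k\tau_k$.

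**Step 2: Compute their law.** Put $q=1-\Delta_2$. The distribution of the range of $n$ uniform variables gives
$$\mathbb P(\tau_k>n)=nq^{n-1}-(n-1)q^n=\mathbb P\big(\mathrm{Bin}(n,\Delta_2)\le1\big).$$
So $\tau_k$ is distributed as the time of the second success in Bernoulli$(\Delta_2)$ trials. The $\tau_k$ are independent, so their sum is distributed as the time of the $2K$-th success. This proves (3), and it gives $E\ge-\log(1-\Delta_2)$.

**Step 3: Conclude.** For uniform noise, $\phi_\Delta(s)=-\log(1-\Delta)$ for all $s$. Letting $\omega_b\to1$ in (1) gives $\Gamma^*_{so}(\mu)=C(\Delta_2)=-\log(1-\Delta_2)$. Lemma 4 now gives condition (i) of Definition 1, and also $\rho_K\ge1$. Smallest Range is label-symmetric, so Step 2 gives condition (ii) and $\rho_K\le1$. ∎

For small gaps, only the heights of the density at its two edges matter.

**Corollary 1.** If $f(\ell+)=f(u-)>0$, then $\sup_K\rho_K\le1+o(1)$ as $D\to0$.

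This covers every symmetric truncation of Gaussian noise. Without truncation, Goldberger's lower bound holds on every interval $\Theta$, however short.

## 4. Extension to Log-Concave Noise

Define
$$\kappa:=\liminf_{\Delta\downarrow0}\frac{L(\Delta)}{B(\Delta)}.\tag{4}$$
If $f(\ell+)>0$, then $\kappa>0$. Indeed $L(\Delta)\sim f(\ell+)\Delta$, while $1-e^{-B(\Delta)}$ is at most the total variation distance, which is at most $\Delta\sup f$. This covers exponential, half-normal and truncated Gaussian noise. If $\ell=-\infty$, then $\kappa=0$. Section 5 shows that both cases occur when the density vanishes at a finite lower edge.

**Theorem 2.** Let $f$ be any log-concave density.

(a) If $\kappa>0$, consider the algorithm that always pulls an arm with the largest sample minimum and recommends a most frequently pulled arm. It has $E(\mathcal A,\mu)\ge L(\Delta_2)/2$ for all $K$ and $\mu$. Consequently,
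$$\sup_K\rho_K\ \le\ 2\sup_{0<\Delta<D}\frac{C(\Delta)}{L(\Delta)}\ <\ \infty.$$

(b) If $\kappa=0$, then for every $K\ge3$,
$$\rho_K\ \ge\ \frac{129}{128}+\sum_{j=4}^K\frac1{(1+\sqrt{j-1})^2}\ =\ \log K-O(1).$$

By Lemma 4, the algorithm in (a) is within a constant factor of every algorithm in $\mathcal C_0$ on every instance. So $\mathcal C_0$ has a complexity up to a factor independent of $K$ if and only if $\kappa>0$.

The proof uses three lemmas. The first analyzes a more general version of the algorithm, which we need again in Section 5.

**Screen$(n,t)$.** In each of $t$ rounds, pull the $n$ arms with the largest sample minima, where an unsampled arm has minimum $+\infty$. Return the arms pulled in more than $t/2$ rounds.

**Lemma 5.** Let $\ell>-\infty$, $1\le n<K$ and $q=\lfloor n/2\rfloor+2$. Screen$(n,t)$ returns fewer than $2n$ arms. It omits the best arm with probability at most
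$$\exp\big(-\tfrac12\lceil n/2\rceil\,t\,L(\Delta_q)+o(t)\big).$$

The difficulty in (b) is that a steep stretch of the density can act like an edge over a long range of scales, even when $L\equiv0$. To measure this, fix $c>0$ and set
$$z(\Delta):=\sup\{x\in(\ell,u):f(x)>e^cf(x-\Delta)\},\qquad m(\Delta):=F(z(\Delta)),$$
with $z(\Delta)=\ell$ if the set is empty. The second lemma says that a density that acts like an edge at all small scales must have a true edge.

**Lemma 6.** If $\kappa=0$, then $\liminf_{\Delta\downarrow0}m(\Delta)/B(\Delta)=0$ for every $c>0$.

The third lemma takes the place of the local quadratic approximation of KL. For Gaussian noise, $\mathrm{KL}(\nu_0,\nu_d)=\phi_d(s)/(s(1-s))$. Once the lower tail is removed, the inequality that we need holds approximately for any $f$.

**Lemma 7.** Let $0<d\le D$, $c\ge0$ and $z\in[\ell,u)$. Suppose $f(x)\le e^cf(x-d)$ for almost all $x>z$. Let $m=F(z)$, and let $\bar\nu$ be $\nu_0$ conditioned on $(z,\infty)$, so that $\mathrm{KL}(\bar\nu,\nu_0)=-\log(1-m)$.

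(a) For all $s\in(0,1)$,
$$\mathrm{KL}(\bar\nu,\nu_d)\le-\log(1-m)+\frac{e^c}{1-m}\cdot\frac{\phi_d(s)}{s(1-s)}.$$

(b) Every law $Q$ on $(z,\infty)$ satisfies $\mathrm{KL}(Q,\nu_d)\le2\,\mathrm{KL}(Q,\nu_0)+8e^cB(d)$.

*Proof of Theorem 2.* For (a), note that $\kappa>0$ forces $\ell>-\infty$. The algorithm samples as Screen$(1,T)$ does, and it is correct whenever that procedure returns the best arm. Lemma 5 gives the rate, and Lemma 4 gives the bound on $\rho_K$. The ratio $C/L\le2B/L$ is bounded near $0$ because $\kappa>0$. It is bounded away from $0$ as well, since there $B\le B(D)$ and $L$ is positive and nondecreasing.

For (b), Step 1 finds a long range of scales on which the lower tail is negligible and places the instances there. Step 2 bounds their oracle rates. Step 3 builds baseline laws that can be confused with all of them. Step 4 shows that no allocation protects against every instance.

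Fix $c>0$ and translate so that $\Theta=(-D/2,D/2)$. Below, $M$ is a large integer, and $o(1)$ refers to $M\to\infty$ with $K$, $c$, $f$ and $D$ fixed.

**Step 1: Instance construction.** By Lemma 6, choose $\delta<D/3$ with $m:=m(\delta)\le M^{-4K}B(\delta)$. Put $z=z(\delta)$ and
$$d_j:=M^{2(j-K)}\delta,\qquad j=1,\dots,K.$$
By Lemma 1(d),
$$m\le c_0M^{-4}B(d_1),\qquad B(d_1)\le M^{-2}B(d_j)\quad(j\ge2).\tag{5}$$
For $x\in(z,u)$ and $d\le\delta$, log-concavity gives
$$f(x-d)\ge\min\{f(x),f(x-\delta)\}\ge e^{-c}f(x).$$
So Lemma 7 applies, with this one $z$, to every $d_j$.

Let $x_1=x_2=0$ and $x_k=-d_k/M$ for $k\ge3$. With $\mathbf e_j$ the $j$-th unit vector, let $\mathcal D$ consist of
$$\xi^i:=x+d_1\mathbf e_i\quad(i=1,2),\qquad\lambda^j:=x+d_j\mathbf e_j\quad(j=2,\dots,K).$$
The best arm of each instance is its superscript.

**Step 2: Oracle rates.** For $j\ge2$, let
$$a_j:=\frac1{(1+\sqrt{j-1})^2},\qquad s_j:=\frac{\sqrt{j-1}}{1+\sqrt{j-1}},\qquad I_j:=\frac{\phi_{d_j}(s_j)}{s_j(1-s_j)}.$$
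By Lemma 1(b), $I_j/B(d_j)$ lies between two positive constants that depend only on $K$. Also $a_2I_2=B(d_2)$. We claim that
$$\Gamma^*_{so}(\xi^i)\ge(1-o(1))\,C(d_1),\qquad\Gamma^*_{so}(\lambda^j)\ge(1-o(1))\,a_jI_j.\tag{6}$$

In $\lambda^j$, the arms $k<j$ have gaps at least $(1-1/M)d_j$. By Lemma 1(b)–(d), for $d=d_j$,
$$\phi_{(1-1/M)d}(s)\ \ge\ \phi_d(s)-\frac{\phi_{2d}(s)-\phi_d(s)}M\ \ge\ \phi_d(s)-\frac{8c_0B(d)}M.$$
Give arm $j$ the weight $1/(1+\sqrt{j-1})$ and split the remainder equally among the arms $k<j$. By Lemma 1(a), each of these comparisons has rate at least $(1-o(1))a_jI_j$.

Now mix in the uniform allocation with weight $M^{-1/2}$. The rates just obtained are multiplied by at least $1-M^{-1/2}$. Each arm $k>j$ has gap at least $Md_j$, so its comparison has rate at least
$$\frac2{K\sqrt M}B(Md_j)\ge\frac{2\sqrt M}KB(d_j).$$
This exceeds $a_jI_j$ for large $M$, which proves the second claim.

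For $\xi^i$, give weights $s$ and $1-s$ to arms $i$ and $3-i$, with $s$ nearly maximizing $\phi_{d_1}$, and mix in the same way. All other gaps exceed $Md_1$, so the first claim follows.

**Step 3: Baseline laws.** By Lemma A.1 and (5), there is a law $R$ on $(z,\infty)$ with
$$\max\{\mathrm{KL}(R,\nu_0),\mathrm{KL}(R,\nu_{d_1})\}\le(1+o(1))\,C(d_1).$$
Let $Q_1=R$ and $Q_2=\frac{15}{16}R+\frac1{16}\bar\nu$. For $k\ge3$, let $Q_k$ be $\bar\nu$ translated by $x_k$.

We apply Lemma 7, (5) and the convexity of KL. For $k\ge3$, Lemma 7(a) with $s=s_k$ gives
$$\mathrm{KL}(Q_k,\nu_{x_k})=o(1)B(d_1),\qquad\mathrm{KL}(Q_k,\nu_{x_k+d_k})\le(e^c+o(1))I_k.$$
For arm 2, Lemma 7(a) with $s=1/2$ and Lemma 7(b) give
$$\begin{aligned}
\mathrm{KL}(Q_2,\nu_0)&\le\big(\tfrac{15}{16}+o(1)\big)C(d_1),\\
\mathrm{KL}(Q_2,\nu_{d_1})&\le\big(\tfrac{15+4e^c}{16}+o(1)\big)C(d_1),\\
\mathrm{KL}(Q_2,\nu_{d_2})&\le(8e^c+o(1))B(d_2).
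\end{aligned}$$
Combine these bounds with (5) and (6). Uniformly in $\omega$, the fraction on the right of (2) is at most $e^c\pi+o(1)$, where $\pi$ is the following linear form.

| Instance | $\xi^1$ | $\xi^2$ | $\lambda^2$ | $\lambda^j$, $j\ge3$ |
|---|---|---|---|---|
| $\pi$ | $\omega_1+\frac{15}{16}\omega_2$ | $\omega_1+\frac{19}{16}\omega_2$ | $8\omega_2$ | $\omega_j/a_j$ |

**Step 4: Apply Lemma 3.** Fix $\omega$ and $i$. Let $v$ be the smallest value of $\pi$ among the instances whose best arm is not $i$.

If $i\in\{1,2\}$, then $\omega_1+\omega_2\ge\frac{16}{19}v$, and $\omega_j\ge a_jv$ for all $j\ge3$. Note that $\frac{16}{19}+a_3>\frac{129}{128}$, because $a_3=3-2\sqrt2$.

If $i\ge3$, then $\xi^1$ and $\lambda^2$ give $\omega_1+\omega_2\ge v+\frac{\omega_2}{16}\ge\frac{129}{128}v$. Also $\omega_j\ge a_jv$ for all $j\ge3$ other than $i$, and $a_i\le a_3$.

In both cases, summing the weights gives
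$$1\ge v\Big(\frac{129}{128}+\sum_{j=4}^Ka_j\Big).$$
Apply Lemma 3, let $M\to\infty$, and then let $c\downarrow0$. This proves the inequality in (b). Its asymptotic form follows from $a_j=1/j+O(j^{-3/2})$. ∎

The first bound in (6) holds for any $\delta<D/3$ and does not use $\kappa=0$. Together with Lemma 4, it shows that $\rho_K\ge1$ for every $f$ and every $K\ge2$.

The factor $2$ in Theorem 2(a) cannot be improved in general.

**Proposition 1.** For exponential noise, $f(x)=e^{-x}\mathbf 1\{x\ge0\}$, we have $\rho_K=2$ for every $K\ge2$.

## 5. Beta Rewards

When $\kappa=0$, the loss can be much larger than $\log K$. The oracle knows which arm is best, so it can exploit the upper edge by sampling only that arm. An algorithm facing many arms relies on the lower edge instead. Beta noise shows how the two edges compete. In this section, the constants in $\lesssim$ and $\asymp$ depend only on $f$ and $D$.

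**Theorem 3.** Let $f(x)\propto x^{\alpha-1}(1-x)^{\beta-1}$ on $[0,1]$, with $\alpha,\beta\ge1$. For $K\ge3$,
$$\rho_K\asymp\begin{cases}
1,&\alpha\le\beta,\ \alpha<2,\\
\log K,&2\le\alpha\le\beta,\\
K^{(\alpha-\beta)/(\alpha-2)},&2<\beta<\alpha,\\
K/\log K,&2=\beta<\alpha,\\
K,&\beta<\alpha,\ \beta<2.
\end{cases}$$

**Lemma 8.** Let $\gamma=\min\{\alpha,\beta\}$. For $0<\Delta<D$, we have $L(\Delta)\asymp\Delta^\alpha$, $U(\Delta)\asymp\Delta^\beta$, and
$$B(\Delta)\asymp\begin{cases}\Delta^\gamma,&\gamma<2,\\ \Delta^2\log(e/\Delta),&\gamma=2,\\ \Delta^2,&\gamma>2.\end{cases}$$
Moreover, for $0<w\le1$,
$$\Phi_\Delta(w,1)\lesssim L(\Delta)+wB(\Delta),\qquad\Phi_\Delta(1,w)\lesssim U(\Delta)+wB(\Delta).$$

*Proof of Theorem 3.* Define
$$S_K:=\sup_{0<\Delta<D}\frac{U(\Delta)+B(\Delta)/K}{L(\Delta)+B(\Delta)/K}.$$
Step 1 shows that $\rho_K\gtrsim S_K$. Steps 2 and 3 give an upper bound by combining Sequential Halving (Karnin et al. 2013) with Screen. Step 4 evaluates $S_K$.

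**Step 1: Lower bound.** Let $\mathcal D$ consist of the $K$ instances with one arm at $\theta+\Delta$ and all others at $\theta$. Letting $\omega_b\to1$ in (1) gives $\Gamma^*_{so}\ge U(\Delta)$. Uniform allocation gives $\Gamma^*_{so}\ge2B(\Delta)/K$.

In Lemma 3, give every arm the law that attains $\Phi_\Delta(1/(K-1),1)$, translated by $\theta$. For any $\omega$ and $i$, some $j\ne i$ has $\omega_j\le1/(K-1)$. For the instance with best arm $j$, the numerator in (2) is at most
$$\Phi_\Delta(1/(K-1),1)\lesssim L(\Delta)+B(\Delta)/K.$$
Hence $\rho_K\gtrsim S_K$.

**Step 2: An algorithm.** Let $N$ satisfy $2^N<K\le2^{N+1}$. Fix an integer $g\ge1$, and put $J=\lfloor N/g\rfloor+1$. Each call and each stage below uses fresh samples.

1. For each $n\in\{1,2^g,\dots,2^{g(J-1)}\}$, let $W_n$ be the output of Screen$(n,\lfloor T/(3Jn)\rfloor)$.
2. Let $V_{N+1}$ be the set of all arms. For $r=N,\dots,0$, pull each arm of $V_{r+1}$
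$$t_r:=\Big\lfloor\frac T{54}\Big(\frac{2^{-r}}{N+1}+\frac1K\Big)\Big\rfloor$$
times. Let $V_r$ consist of the $2^r$ arms with the largest maximum likelihood estimates, together with $W_{n(r)}$, where $n(r)=2^{g\lfloor r/g\rfloor}$.
3. Pull each arm of $V_0$ a further $\lfloor T/6\rfloor$ times, and recommend the one with the largest estimate.

We have $|V_r|\le3\cdot2^r$ and $|V_0|\le2$, so each of the three parts uses at most $T/3$ pulls.

**Step 3: Its rate.** The likelihood is log-concave in the location. So if a maximizer based on $t$ samples from $\nu_\theta$ is at least $\theta+d$, then the likelihood at $\theta+d$ is at least that at $\theta$. By Markov's inequality for the square root of the likelihood ratio, this has probability at most $e^{-tB(d)}$. The same bound holds for deviations below $\theta$. Part 3 therefore discards the best arm with a rate $\gtrsim B(\Delta_2/2)\gtrsim\Gamma^*_{so}(\mu)$.

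Any other error requires the best arm to lie in $V_{r+1}\setminus V_r$ for some $r$. Put $q=\lfloor n(r)/2\rfloor+2$, so that $2^{r-g}\le q-1\le2^r$. Two things must then happen.

- The best arm is missing from $W_{n(r)}$. By Lemma 5, this has rate at least $L(\Delta_q)/(12J)$.
- At least $2^r$ other arms have estimates as large as that of the best arm. One of them has rank at least $q$, so some estimate is off by at least $\Delta_q/2$. This has probability at most $2Ke^{-t_rB(\Delta_q/2)}$.

By Lemma 1(d), the decay rate $E_r$ of this event satisfies
$$E_r\gtrsim\frac{L(\Delta_q)}J+\Big(\frac{2^{-r}}{N+1}+\frac1K\Big)B(\Delta_q).$$
Any allocation gives weight at most $1/(q-1)$ to one of the arms of ranks $2,\dots,q$. So by Lemmas 1(c) and 8,
$$\Gamma^*_{so}(\mu)\lesssim U(\Delta_q)+\frac{B(\Delta_q)}{q-1}\le S_K\Big(L(\Delta_q)+\frac{B(\Delta_q)}K\Big)+2^{g-r}B(\Delta_q).$$
Comparing the last two displays gives
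$$\rho_K\lesssim JS_K+2^g\log K.\tag{7}$$

**Step 4: Evaluate.** If $\alpha\le\beta$ and $\alpha<2$, then $\kappa>0$ by Lemma 8. Theorem 2(a) and $\rho_K\ge1$ give the first case.

If $2\le\alpha\le\beta$, then $\kappa=0$ and $S_K\lesssim1$. Theorem 2(b) and (7) with $g=1$ give the second case.

Suppose $\beta<\alpha$. Then $L\lesssim U$, so
$$S_K\asymp1+\sup_\Delta\min\Big\{\frac{U(\Delta)}{L(\Delta)},\frac{KU(\Delta)}{B(\Delta)}\Big\}.$$
The first term in the minimum has order $\Delta^{\beta-\alpha}$.

- If $\beta>2$, the second has order $K\Delta^{\beta-2}$. The two balance at $\Delta^{\alpha-2}\asymp1/K$, so $S_K\asymp K^{(\alpha-\beta)/(\alpha-2)}$.
- If $\beta=2$, the second has order $K/\log(e/\Delta)$. The two balance at $\Delta^{\alpha-2}\asymp(\log K)/K$, so $S_K\asymp K/\log K$.
- If $\beta<2$, the second has order $K$, so $S_K\asymp K$.

In each case $S_K\gtrsim K^{2\varepsilon}$ for some fixed $\varepsilon>0$. Take $g=\lceil\varepsilon\log_2K\rceil$. Then $J\le1+1/\varepsilon$, and (7) gives $\rho_K\lesssim S_K$, which matches Step 1. ∎

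## 6. Discussion

The answer to the question of Qin (2022) depends on the reward model. With uniform noise a complexity exists for every $K$, and it involves only the two best arms. With log-concave noise, the loss against the static oracle is bounded exactly when the lower edge carries a fixed share of the local information. The criterion is not symmetric. With Beta$(1,2)$ noise, the loss is bounded when the goal is the largest mean, and it is of order $K$ when the goal is the smallest.

Apart from (3), these results concern decay rates as $T\to\infty$ with $K$ fixed, and the constants depend on the noise law and on $D$. We have not characterized the laws for which $\rho_K$ is exactly $1$. Corollary 1 suggests looking first at symmetric densities with jumps at both edges, and Proposition 1 shows that $\kappa>0$ is not sufficient. A classification beyond log-concave noise also remains open.

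## Appendix A. Proofs

Throughout, $p=f$ and $p'=f(\cdot-\Delta)$, or $p'=f(\cdot-d)$ when the gap is called $d$. We write
$$h(\Delta):=1-e^{-B(\Delta)}=\tfrac12\int(\sqrt p-\sqrt{p'})^2.$$

*Proof of Lemma 1.* Let $R_s$ have density $e^{\phi_\Delta(s)}p'^sp^{1-s}$. Then
$$s\,\mathrm{KL}(Q,\nu_\Delta)+(1-s)\,\mathrm{KL}(Q,\nu_0)=\mathrm{KL}(Q,R_s)+\phi_\Delta(s),$$
which gives (a). By Hölder's inequality, $\phi_\Delta$ is nonnegative and concave in $s$, which gives (b).

The function $(x,\Delta)\mapsto f(x-\Delta)^sf(x)^{1-s}$ is log-concave, and marginals of log-concave functions are log-concave (Prékopa 1973). So $\phi_\Delta(s)$ is convex in $\Delta$. It is also nonnegative and zero at $\Delta=0$. This gives (c) and the first inequality in (d).

The triangle inequality in $L^2$ gives $h(n\Delta)\le n^2h(\Delta)$. On $[0,D]$ we have $h\le B\le c_0h$ with $c_0=B(D)/h(D)$. This gives the second inequality in (d). ∎

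*Proof of Lemma 2.* The algorithm is correct if the best arm wins all of its comparisons. Otherwise it errs with probability at least $1/2$. It therefore suffices to consider one comparison, between $\nu_\Delta$ with weight $a$ and $\nu_0$ with weight $b$, and to show that the best rate is $\Phi_\Delta(a,b)$. Put $s=a/(a+b)$.

If both arms had law $R_s$, the first would lose with probability tending to $1/2$, by the central limit theorem. The log-likelihood ratio against the true laws would be $T\Phi_\Delta(a,b)+o(T)$ in probability. By a change of measure, no score has a rate above $\Phi_\Delta(a,b)$.

Conversely, Chernoff's bound shows that a score $\psi$ has rate at least
$$-a\log\int e^{-(1-s)\psi}p'-b\log\int e^{s\psi}p.$$
By log-concavity, $\log(p'/p)$ is nondecreasing, with values $-\infty$ and $+\infty$ to the left and right of the common support. Let $\psi_n$ be this function clipped to $[-n,n]$, plus $\arctan(x)/n$. By dominated convergence, both integrals tend to $e^{-\phi_\Delta(s)}$. So the rate tends to $\Phi_\Delta(a,b)$. ∎

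*Proof of Lemma 3.* Let $v$ be the right side of (2), and fix $\varepsilon>0$. Run the algorithm on arms with laws $Q_k$. Let $\mathbb Q$ be the law of the history and $N_k$ the final counts. By the strong law of large numbers on each arm's reward sequence, with $\mathbb Q$-probability tending to one,
$$\log\frac{d\mathbb Q}{d\mathbb P_\lambda}\le\sum_kN_k\mathrm{KL}(Q_k,\nu_{\lambda_k})+\varepsilon T\qquad\text{for all }\lambda\in\mathcal D.$$
For each history there is a $\lambda\in\mathcal D$ under which the recommendation is wrong and the sum is at most $vT\,\Gamma^*_{so}(\lambda)$. So for each large $T$, some $\lambda$ satisfies
$$p_{\lambda,T}\ge\frac1{2|\mathcal D|}\exp\big(-T(v\,\Gamma^*_{so}(\lambda)+\varepsilon)\big).$$
One $\lambda$ does so for infinitely many $T$. Let $\varepsilon\downarrow0$. ∎

*Proof of Lemma 4.* Apply Lemma 3 to $\{\mu,\mu'\}$. Give the two exchanged arms the law from Lemma A.1 with $z=\ell$ and $d=\Delta_2$, suitably translated. Give the other arms their true laws. Every numerator in (2) is then at most $C(\Delta_2)+\varepsilon$, and the two denominators are equal. The bound on $\Gamma^*_{so}$ follows from Lemma 1(a). ∎

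*Proof of Corollary 1.* Let $f_0=f(\ell+)$. By log-concavity, $f\ge f_0$ on $(\ell,u)$. Define $\tau_k$ as in Theorem 1, with threshold $u-\ell-\Delta_2$. An interval of that length has probability at most $1-f_0\Delta_2$. A union bound over which sample is smallest gives
$$\mathbb P(\tau_k>n)\le\max\{n,1\}(1-f_0\Delta_2)^{n-1}.$$
As before, an error of Smallest Range implies $\tau_k\ge N_k$ for all $k$. Summing over the count vectors gives $p_{\mu,T}\le T^{2K}(1-f_0\Delta_2)^{T-2K}$, so $E\ge f_0\Delta_2$.

By Lemma 4, it remains to show that $C(\Delta)\le(f_0+o(1))\Delta$. Write
$$1-e^{-\phi_\Delta(s)}=\int\big(sp'+(1-s)p-p'^sp^{1-s}\big).\tag{8}$$
Outside the common support, the integral is $(f_0+o(1))\Delta$, uniformly in $s$. On the common support, concavity in $s$ bounds the integrand by $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/(4f_0)$. There $|p-p'|\to0$ uniformly, while $\int|p-p'|\le2\Delta\sup f$. So that part is $o(\Delta)$. ∎

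*Proof of Lemma 5.* There are $nt$ pulls, which gives the size bound. Let $b=i^*(\mu)$. For an arm $k$ of rank at least $q$, let $\sigma_k$ be the index of its first reward below $\mu_b+\ell$. These variables are independent and geometric, with success probabilities at least $1-e^{-L(\Delta_q)}$.

If $b$ is omitted, there are at least $t/2$ rounds in which it is not pulled. At the start of such a round, all $n$ selected arms have sample minima at least $\mu_b+\ell$. At least $\lceil n/2\rceil$ of them have rank at least $q$. Each such pull of an arm $k$ is among its first $\sigma_k$ pulls. Hence $\sum_k\sigma_k\ge y$, where $y$ is $\lceil n/2\rceil t/2$ rounded up. For large $t$, this has probability at most
$$\mathbb P\big(\mathrm{Bin}(y,1-e^{-L(\Delta_q)})<K\big)\le(y+1)^Ke^{-(y-K)L(\Delta_q)}.\qquad∎$$

*Proof of Lemma 6.* By log-concavity, $f(x)/f(x-\Delta)$ is nonincreasing on $(\ell,u)$. So $f(x-\Delta)\le e^{-c}f(x)$ for all $x<z(\Delta)$. This has two consequences:
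$$F(z(\Delta)-k\Delta)\le e^{-ck}m(\Delta)\quad(k=1,2,\dots),\qquad m(\Delta)\le c_1h(\Delta)\le c_1B(\Delta),$$
where $c_1=2(1-e^{-c/2})^{-2}$.

Suppose the conclusion fails, so that $m(\Delta)\ge\varepsilon B(\Delta)$ for some $\varepsilon>0$ and all small $\Delta$. Choose an integer $k$ with $e^{-ck}<\varepsilon/(4c_0c_1)$. By Lemma 1(d),
$$F(z(\Delta/2))\ge\varepsilon B(\Delta/2)\ge\frac{\varepsilon\,m(\Delta)}{4c_0c_1}>F(z(\Delta)-k\Delta).$$
Hence $z(\Delta/2)>z(\Delta)-k\Delta$. Iterating gives $z(2^{-n}\Delta)>z(\Delta)-2k\Delta$ for all $n$.

Since $m(2^{-n}\Delta)\to0$, it follows that $F(z(\Delta)-2k\Delta)=0$. Thus $\ell$ is finite and $z(\Delta)\le\ell+2k\Delta$. Therefore, for all small $\Delta$,
$$L(2k\Delta)\ge F(\ell+2k\Delta)\ge m(\Delta)\ge\varepsilon B(\Delta)\ge\frac{\varepsilon}{4k^2c_0}B(2k\Delta).$$
This contradicts $\kappa=0$. ∎

*Proof of Lemma 7.* Let $G=(z,\infty)$. Note that $\nu_0(G)\le\nu_d(G)$.

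(a) For $t\ge e^{-c}$,
$$t-1-\log t\le e^c\,\frac{st+1-s-t^s}{s(1-s)}.$$
Indeed, both sides and their first derivatives vanish at $t=1$, and the second derivatives satisfy $t^{-2}\le e^ct^{s-2}$. Take $t=p'/p$ and multiply by $p$. The resulting inequality also holds where $p=0$. Integrating over $G$ and using (8), whose integrand is nonnegative, gives
$$\int_Gp\log\frac p{p'}\le\int_G\Big(p\log\frac p{p'}-p+p'\Big)\le\frac{e^c\phi_d(s)}{s(1-s)}.$$
The claim follows, because $\bar\nu$ has density $p/(1-m)$ on $G$.

(b) We may assume that $\mathrm{KL}(Q,\nu_0)<\infty$. By Jensen's inequality,
$$\mathrm{KL}(Q,\nu_d)=\mathrm{KL}(Q,\nu_0)+\mathbb E_Q\log\frac p{p'}\le2\,\mathrm{KL}(Q,\nu_0)+\log\int_G\frac{p^2}{p'}.$$
On $G$ we have $(p-p')^2/p'\le4e^c(\sqrt p-\sqrt{p'})^2$. Hence
$$\int_G\frac{p^2}{p'}=\int_G\frac{(p-p')^2}{p'}+2\nu_0(G)-\nu_d(G)\le8e^ch(d)+1.$$
Now use $\log(1+x)\le x$ and $h\le B$. ∎

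*Proof of Proposition 1.* Here $\phi_\Delta(s)=(1-s)\Delta$. So $C(\Delta)=L(\Delta)=\Delta$ and $\Gamma^*_{so}=(\sum_{j\ge2}\Delta_j^{-1})^{-1}$. Theorem 2(a) gives $\rho_K\le2$.

For the converse, take $0<d<y<w$ with $[-w,0]\subset\Theta$, translating if necessary. Arms $k\ge3$ always have law $\nu_{-w}$. Under a baseline $\mathbb Q$, the first $\lfloor T/2\rfloor$ rewards of each of arms 1 and 2 come from $\nu_0$, and their later rewards come from $\nu_{-d}$. For $\theta'\le\theta$, the density ratio of $\nu_{\theta'}$ to $\nu_\theta$ equals $e^{-(\theta-\theta')}$ on the support of $\nu_\theta$. Let $i$ be the recommended arm.

- Suppose $i\in\{1,2\}$ and $N_i>T/2$. Take $\lambda_i=-d$ and $\lambda_{3-i}=0$. The recommendation is wrong, and the likelihood ratio of $\mathbb P_\lambda$ to $\mathbb Q$ is at least $e^{-dT/2}$.
- Otherwise, choose $k\in\{1,2\}$ with $N_k\le T/2$, taking $k=i$ if $i\in\{1,2\}$. Take $\lambda_k=-y$ and $\lambda_{3-k}=-d$. The recommendation is wrong, and the ratio is at least $e^{-(y+d)T/2}$.

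One of these four instances is selected with $\mathbb Q$-probability at least $1/4$ for infinitely many $T$. It has either $\Delta_2=d$ and $E\le d/2$, or $\Delta_2=y-d$ and $E\le(y+d)/2$. Let $d/y\to0$ and $y/w\to0$. Then $\Gamma^*_{so}/\Delta_2\to1$, so $\rho_K\ge2$. ∎

*Proof of Lemma 8.* It suffices to treat small $\Delta$, since otherwise $L$, $U$ and $B$ are of order one and $\Phi_\Delta(1,1)=2B(\Delta)$. The estimates for $L$ and $U$ follow by integrating $f$.

In the integral defining $h$, the regions $x<2\Delta$ and $x>1-\Delta$ contribute amounts of order $\Delta^\alpha$ and $\Delta^\beta$. The derivative of $\sqrt f$ is bounded in absolute value by a constant times $x^{(\alpha-3)/2}(1-x)^{(\beta-3)/2}$. So the remaining region contributes at most a constant times
$$\Delta^2\int_\Delta^{1-\Delta}x^{\alpha-3}(1-x)^{\beta-3}\,dx.$$
This proves all the upper bounds on $B$, and the lower bound for $\gamma<2$. If $\gamma=2$, the derivative has order $y^{-1/2}$ at small distance $y$ from an edge with exponent $2$, which gives the logarithm. If $\gamma>2$, Lemma 1(d) with $n=\lfloor D/\Delta\rfloor$ gives $B(\Delta)\gtrsim\Delta^2$.

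For $x>2\Delta$ we have $f(x)\le2^{\alpha-1}f(x-\Delta)$. Apply Lemma 7(b) with $z=2\Delta$ and $Q=\bar\nu$. This gives
$$\mathrm{KL}(\bar\nu,\nu_0)=L(2\Delta)\lesssim L(\Delta),\qquad\mathrm{KL}(\bar\nu,\nu_\Delta)\lesssim L(\Delta)+B(\Delta),$$
which proves the bound on $\Phi_\Delta(w,1)$. Reflecting the noise gives the bound on $\Phi_\Delta(1,w)$. ∎

### A.1 Auxiliary Lemma

The following is the usual tilting argument for Chernoff information, restricted to a half-line.

**Lemma A.1.** Let $0<d\le D$, and let $z\ge\ell$ satisfy $m:=F(z)<e^{-C(d)}$. For every $\varepsilon>0$ there is a law $R$ on $(z,\infty)$ with
$$\max\{\mathrm{KL}(R,\nu_0),\mathrm{KL}(R,\nu_d)\}\le-\log\big(e^{-C(d)}-m\big)+\varepsilon.$$

*Proof.* Let $\chi(s)=-\log\int_z^\infty p'^sp^{1-s}$, which is smooth and concave on $(0,1)$. By Hölder's inequality, the omitted part of the integral is at most $m$. So $\chi\le-\log(e^{-C(d)}-m)$. Let $R_s$ have density proportional to the integrand on $(z,\infty)$. Then
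$$\mathrm{KL}(R_s,\nu_0)=\chi(s)-s\chi'(s),\qquad\mathrm{KL}(R_s,\nu_d)=\chi(s)+(1-s)\chi'(s).$$
If $\chi'$ has a zero, take $s$ there. If $\chi'>0$ throughout, take $s$ close to $1$ and use $\chi'(s)\le\chi'(1/2)$. If $\chi'<0$ throughout, take $s$ close to $0$ in the same way. ∎

## References

Audibert JY, Bubeck S, Munos R (2010) Best arm identification in multi-armed bandits. *Conference on Learning Theory*.

Barr DR, Rizvi MH (1966) Ranking and selection problems of uniform distributions. *Trabajos de Estadística* 17.

Barrier A, Garivier A, Stoltz G (2023) On best-arm identification with a fixed budget in non-parametric multi-armed bandits. *Algorithmic Learning Theory*.

Carpentier A, Locatelli A (2016) Tight (lower) bounds for the fixed budget best arm identification bandit problem. *Conference on Learning Theory*.

Degenne R (2023) On the existence of a complexity in fixed budget bandit identification. *Conference on Learning Theory*.

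Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. *Conference on Learning Theory*.

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Winter Simulation Conference*.

Goldberger M (2026) Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Ibragimov IA, Has'minskii RZ (1981) *Statistical Estimation: Asymptotic Theory*. Springer.

Karnin Z, Koren T, Somekh O (2013) Almost optimal exploration in multi-armed bandits. *International Conference on Machine Learning*.

Kaufmann E, Cappé O, Garivier A (2016) On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17.

Khair M, Komiyama J (2026) Rethinking successive rejects algorithms. arXiv:2610.22051.

Komiyama J, Tsuchiya T, Honda J (2022) Minimax optimal algorithms for fixed-budget best arm identification. *Advances in Neural Information Processing Systems*.

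Li Z, Wan Y (2026) Large deviations in ranking and selection: Limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

Ouhamma R, Degenne R, Gaillard P, Perchet V (2021) Online sign identification: Minimization of the number of errors in thresholding bandits. *Advances in Neural Information Processing Systems*.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.

Qin C (2022) Open problem: Optimal best arm identification with fixed budget. *Conference on Learning Theory*.

Raghavachari M, Starr N (1970) Selection problems for some terminal distributions. *Metron* 28.

Welch BL (1939) On confidence limits and sufficiency, with particular reference to parameters of location. *Annals of Mathematical Statistics* 10.
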